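\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}

\title{When Stronger Covariates Give More Informative Clinical Trials: Finite-Sample and Censored-Data Comparisons at Fixed Marginal Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Trial planning often assumes that a stronger covariate yields a more informative trial when the marginal outcome distributions are held fixed. The usual support for this belief is a first-order variance formula. We prove two versions that hold at every sample size, and a third that allows censoring.
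First, in a two-arm logistic model with a common log-concave prognostic score, weakening the coefficients is exactly equivalent to measuring the covariates with error. The best performance attainable by a model-free procedure is therefore monotone in prognostic strength, for every marginal estimand and sample size, including under adaptive designs.
Second, for bounded endpoints, linear contrasts and any score distribution, we construct a randomized test that is most powerful at a monotone planning model among tests valid under patient drift. It retains its planned power whenever the marginal distributions are as planned and the score is at least as concordant with the outcome in each arm. It attains the full precision gain asymptotically.
Third, under independent censoring, the first-order gain for monotone contrasts is strictly increasing in proportional odds models with log-concave scores and in Cox models with normal or log-gamma scores, provided the two arms' scores are stochastically increasing in each other. With a binary covariate, a larger hazard ratio can instead reduce the gain from nearly $100\%$ to nearly zero, without any treatment interaction.
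\end{abstract}

\section{Introduction}

Adjustment for prognostic baseline covariates is recommended in randomized trials because it can reduce the number of patients required (FDA, 2023). Its large-sample benefit is well established for binary and censored endpoints (Robinson and Jewell, 1991; Tsiatis et al., 2008; Lu and Tsiatis, 2008). Planning relies on a further, comparative belief: the stronger the covariate, the more informative the trial. A sponsor uses this belief when powering a trial at a cautious value of prognostic strength. A methodologist uses it when ordering simulation scenarios from weak to strong.

Hammerschmied, Stock and Schnuerch (2026), hereafter HSS, gave the comparison a precise form. They multiply the coefficients of a logistic model by a common factor and recalibrate the intercepts so that both marginal risks stay fixed. Along this \emph{calibration path}, the explained variance in each arm increases strictly. The precision gain for the treatment effect, however, need not be monotone when the arms have different coefficients. HSS also point out that their gain is a first-order quantity without a finite-sample guarantee. They leave other outcome models, time-to-event endpoints and incomplete data for future work.

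Related work quantifies first-order gains in particular settings. Li, Li and Luedtke (2023) estimate them from external data. Zhou et al.\ (2026) express the gain from a prognostic score in a survival trial through a correlation, and Wuethrich and Hothorn (2026) derive standard errors in a joint model for marginal and heterogeneous effects. We know of no earlier result that orders the trials along the calibration path at a fixed sample size, or that orders their efficiency bounds under censoring.

This article provides such results. We first show that, for a logistic model with a common log-concave score, each weaker mechanism is a stronger one observed through a noisy covariate. This is an ordering in the spirit of Blackwell (1953), and it covers all marginal estimands and sample sizes at once. We then allow any score distribution and any bounded endpoint, and construct one test whose planned power is guaranteed at all stronger mechanisms with the same marginals. Finally, we give conditions on the score distribution under which the first-order gain increases in censored Cox and proportional odds models. Counterexamples show that the conditions on the shape and dependence of the scores cannot simply be removed.

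\section{Motivating Example}\label{sec:example}

Consider a survival trial with equal allocation and no treatment effect in any subgroup. Ninety percent of patients are at high risk, with four times the hazard of the others. Low-risk patients survive an early time $u$ with probability $1/2$ and a later time $t$ with probability $1/4$. Follow-up ends at $u$ with probability $1/2$, independently of everything else, and otherwise continues beyond $t$. The estimand is the difference in survival at $t$.

Now increase the covariate's hazard ratio, adjusting the baseline hazard to preserve the marginal survival curve. Table~\ref{tab:example} gives the result, calculated from identity \eqref{eq:cens} below.

\begin{table}[ht]\centering
\caption{A stronger covariate with a smaller precision gain}\label{tab:example}
\begin{tabular}{lrr}\toprule
& Hazard ratio $4$ & Hazard ratio $\to\infty$\\\midrule
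Explained variance of survival status at $t$ & $19.7\%$ & $26.4\%$\\
Attainable variance reduction & $21.7\%$ & $16.1\%$\\\bottomrule
\end{tabular}
\end{table}

The covariate becomes more prognostic and less useful. The two arms are identical, so the cancellation described by HSS plays no part. Instead, a larger hazard ratio removes high-risk patients earlier, the selection effect studied by Vaupel, Manton and Stallard (1979). The patients alive at $u$ are then nearly alike, and the covariate says little about the outcomes lost to censoring.

\section{Prognostic Strength as Measurement Accuracy}

\subsection{The Calibration Path}

Each patient has covariates $X$ and real-valued potential outcomes $Y^0,Y^1$. Unless stated otherwise, patients are i.i.d., and treatment $A$ is assigned independently with $\P(A=a)=\pi_a$, where $\pi_1=\pi\in(0,1)$. We observe $(X,A,Y^A)$.

Fix the law of $X$, the marginal law of each $Y^a$, and integrable scores $\eta_a=\eta_a(X)$. Let $F$ be a distribution function with a positive, bounded, continuous density. For $\lambda\ge0$ and each upper half-line $B$, set
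\begin{equation}\label{eq:path}
\P_\lambda(Y^a\in B\mid X)=F\{\alpha_a(B,\lambda)+\lambda\eta_a\},
\end{equation}
where $\alpha_a(B,\lambda)\in[-\infty,\infty]$ is the unique intercept that reproduces $\P(Y^a\in B)$. The intercept is continuous and increasing in that probability, so \eqref{eq:path} defines a conditional distribution. The choice $F=\expit$ gives logistic and proportional odds models. With $Y=-T$ for an event time $T$, the choice $F(x)=1-\exp(-e^x)$ gives the Cox model.

For a binary endpoint, write $p_{a,\lambda}(X)$ for the conditional risk and $\mu_a$ for the marginal risk. If the estimand has gradient $(f_1,f_0)$ in $(\mu_1,\mu_0)$, the \emph{precision-gain potential} of HSS is the difference between the unadjusted and efficient variance constants,
\begin{equation}\label{eq:gain}
\mathcal G(\lambda)=\nu_{\rm unadj}-\nu^\star_{\rm adj}
=\Var\Big\{\sqrt{\pi_0/\pi_1}\,f_1p_{1,\lambda}(X)-\sqrt{\pi_1/\pi_0}\,f_0p_{0,\lambda}(X)\Big\}.
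\end{equation}

\subsection{The Measurement-Error Representation}

Call the mechanism at $\lambda'$ a \emph{noisy version} of that at $\lambda$ if one can generate $X'$ from $X$ and independent random numbers so that $X'$ has the law of $X$ and
\begin{equation}\label{eq:noisy}
\E\{p_{a,\lambda}(X)\mid X'\}=p_{a,\lambda'}(X'),\qquad a=0,1.
\end{equation}
Replacing $X$ by $X'$ then turns a trial at $\lambda$ into a trial at $\lambda'$, without changing any outcome.

\begin{thm}[Measurement-Error Representation]\label{thm:noise}
Let the endpoint be binary and $F=\expit$. Suppose that $\eta_0$ has a log-concave density and $\eta_1=\kappa\eta_0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $\mu_0,\mu_1\in(0,1)$ and $0\le\lambda'<\lambda$, the mechanism at $\lambda'$ is a noisy version of that at $\lambda$.
\item[(ii)] $\kappa\in\{-1,0,1\}$.
\end{enumerate}
\end{thm}

All proofs are in the Appendix. The main case is $\kappa=1$, the logistic model without treatment interaction. The case $\kappa=-1$ is the sign-reversed coefficient structure with which HSS illustrate cancellation.

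For one arm, \eqref{eq:noisy} follows from a single-crossing argument. The difficulty is that the same error must serve both arms, since an error that depends on treatment would no longer give a baseline covariate. The proof uses the fact that the pair of risks lies on an arc of constant odds ratio. This reduces the problem to one inequality for each chord of the arc, and log-concavity yields these inequalities.

\subsection{Consequences at Every Sample Size}

A \emph{procedure} consists of rules for allocation, stopping and analysis. The rules may be randomized and may depend on accumulating data. A \emph{model-free guarantee} is a bound on, for example, type I error, coverage or bias that holds for all mechanisms with the relevant marginal risks.

\begin{coro}[Finite-Sample Monotonicity]\label{cor:all}
In the setting of Theorem~\ref{thm:noise}, let $\kappa\in\{-1,0,1\}$ and $\lambda'<\lambda$. For every procedure there is another, with the same model-free guarantees, whose assignments, outcomes, sample size and conclusion have at $\lambda$ the joint law that those of the original have at $\lambda'$. In particular, for every sample size and every estimand that is a function of $(\mu_1,\mu_0)$, the greatest power of a model-free test is nondecreasing in $\lambda$. The least expected length of a model-free confidence interval is nonincreasing.
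\end{coro}

The new procedure applies the old one to $X'$. Under any true mechanism this substitution preserves the marginal risks, which is why the guarantees carry over.

\section{A Finite-Sample Guarantee for Planned Power}

The error distribution in Theorem~\ref{thm:noise} depends on $\lambda$, so Corollary~\ref{cor:all} concerns attainable performance. A protocol must specify one test in advance. We now construct such a test, with no restriction on the distribution of the score.

Let the endpoint take values in a subset of $[0,1]$ containing $0$ and $1$, and put $\mu_a=\E Y^a$. Consider
\[
H_0:\ f_1\mu_1+f_0\mu_0\le\delta_0,\qquad f_1>0>f_0,\quad f_0<\delta_0<f_1.
\]
This includes superiority and noninferiority hypotheses for risk differences and risk ratios. A possibly randomized test has \emph{level $\gamma$ under drift} if it rejects with probability at most $\gamma$ whenever each patient's conditional law of $(X,Y^0,Y^1)$, given the preceding observations, satisfies $H_0$. Such a test has level $\gamma$ under every i.i.d.\ null mechanism.

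Fix a score $\eta=\eta(X)$. A \emph{monotone planning model} $P^*$ is a mechanism in which the law of each $Y^a$ given $X$ depends only on $\eta$ and is stochastically nondecreasing in it. A mechanism $P$ is \emph{at least as concordant} if each of $\eta,Y^0,Y^1$ has the same law as under $P^*$ and
\begin{equation}\label{eq:conc}
P(\eta>c,\,Y^a>y)\ge P^*(\eta>c,\,Y^a>y)\qquad\text{for all }c,y,a.
\end{equation}
For a binary endpoint, this says that every cutoff of the score has at least its planned sensitivity in each arm. No outcome model is imposed on $P$.

\begin{thm}[The Planning Model Is Least Favorable]\label{thm:plan}
For every monotone planning model $P^*$, sample size $n$ and $\gamma\in(0,1)$, there is a randomized test of level $\gamma$ under drift with the following properties.
\begin{enumerate}
\item[(i)] Its power $\beta_n$ at $P^*$ is the largest among all tests of level $\gamma$ under drift.
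\item[(ii)] Its power is at least $\beta_n$ at every mechanism that is at least as concordant as $P^*$.
\item[(iii)] If $\sqrt n(f_1\mu_1+f_0\mu_0-\delta_0)\to\delta\in[0,\infty)$ and $\nu^\star_{\rm adj}\to\nu>0$ along a sequence of planning models, then $\liminf\beta_n\ge\Phi(\delta/\sqrt\nu-z_{1-\gamma})$.
\end{enumerate}
\end{thm}

Here $\Phi$ and $z_{1-\gamma}$ are the standard normal distribution function and quantile. Parts (i) and (ii) make the test exactly maximin over the class \eqref{eq:conc}. Part (iii) says that it has the local power of an efficient adjusted Wald test.

Suppose that $\eta_0$ and $\eta_1$ are nondecreasing functions of $\eta$. Each point of the path \eqref{eq:path} is then a monotone planning model, and each later point is at least as concordant (Lemma~\ref{lem:basic}). The sample size calculated at one value of $\lambda$ is therefore sufficient, with the same test, at every larger value.

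The test is computed by a backward recursion in one state variable. Its construction uses testing by betting (Shafer and Vovk, 2019), duality for hypotheses defined by constraints (Larsson, Ramdas and Ruf, 2025), and the sequential representation of fixed-horizon tests (Koning and van Meer, 2025). The additional observation is that the optimal adjustment at every step is monotone in the score. This yields (ii).

\section{Precision Gain for Ordered and Censored Endpoints}

Let $T^a>0$ be an event time or another ordered outcome, following \eqref{eq:path} with $Y^a=-T^a$. Let the censoring time $C$ be independent of $(X,T^0,T^1)$ given $A$, with $\P(C\ge\tau\mid A=a)>0$ at the analysis horizon $\tau$. Without censoring, $\tau=\infty$ is allowed.

A \emph{monotone contrast} is a pathwise differentiable function of the two marginal laws with complete-data influence function $\phi_1(T^1)+\phi_0(T^0)$. We require the $\phi_a$ to be bounded, constant beyond $\tau$, and monotone in opposite directions, with at least one $\phi_a(T^a)$ nondegenerate. Differences and ratios of survival probabilities or restricted mean survival times are examples. Define
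\begin{gather*}
m_a(X)=\E\{\phi_a(T^a)\mid X\},\qquad L_a(u)=1/\P(C>u\mid A=a),\\
B_a(u)=\P(T^a>u)\,\Var\big[\E\{\phi_a(T^a)\mid X,T^a>u\}\,\big|\,T^a>u\big].
\end{gather*}
Standard efficiency theory gives the gain over the Kaplan--Meier plug-in estimator as
\begin{equation}\label{eq:cens}
\mathcal G(\lambda)=\Var\Big\{\sqrt{\pi_0/\pi_1}\,m_1(X)-\sqrt{\pi_1/\pi_0}\,m_0(X)\Big\}
+\sum_{a=0}^1\frac1{\pi_a}\int_{[0,\tau)}B_a(u)\,dL_a(u);
\end{equation}
see Appendix~\ref{app:cens}. The second term measures prognostic strength \emph{among survivors}. It is this term that falls in Section~\ref{sec:example}.

\begin{thm}[Monotonicity of Precision-Gain Potential]\label{thm:cens}
Suppose that $\eta_0$ and $\eta_1$ are nondegenerate and each is stochastically nondecreasing in the other. For every monotone contrast and allocation probability, $\mathcal G$ is continuous and strictly increasing on $[0,\infty)$ in each of the following cases:
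\begin{enumerate}
\item[(i)] there is no censoring;
\item[(ii)] the model is proportional odds, and each score has a log-concave density;
\item[(iii)] the model is Cox, and each score has a density $e^{-U}$ with $U\in C^3(\R)$, $U''\ge0$ and $U'''\ge0$.
\end{enumerate}
Cases (ii) and (iii) allow every censoring distribution satisfying the conditions above.
\end{thm}

The dependence condition covers equal scores, independent scores, and jointly normal scores with nonnegative correlation. Case (iii) includes normal scores and logarithms of gamma variables. Case (i) follows by a familiar ordering argument (compare M\"uller and Scarsini, 2001). The censored cases need more, because the population of survivors itself changes with $\lambda$.

\begin{prop}[Limits of Monotonicity]\label{prop:limits}\leavevmode
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is a Cox path with one binary covariate, identical arms and independent censoring on which the relative gain for a survival difference falls from above $1-\varepsilon$ to below $\varepsilon$.
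\item[(ii)] For a binary score, statement (i) of Theorem~\ref{thm:noise} can fail when $\kappa=1$ and when $\kappa=-1$.
\item[(iii)] In a logistic model with negatively correlated, jointly normal scores and $f_1>0>f_0$, the gain is nonmonotone once $\eta_1$ is multiplied by a sufficiently large constant.
\end{enumerate}
\end{prop}

\section{Illustrative Application}

Log-concavity is a condition on the score, so discrete covariates are not excluded. Let $\eta=D+\sigma Z$, where $Z$ is standard normal and $D$ is independent of $Z$ with range at most $2\sigma$. The second derivative of the log density of $\eta$ is $-\sigma^{-2}+\sigma^{-4}\Var(D\mid\eta)\le0$.

Take the covariates used by HSS, a Bernoulli$(0.3)$ variable $X_1$ and an independent standard normal $X_2$, with the common main-effects score $0.6X_1+0.4X_2$. Since $0.6\le2(0.4)$, Theorems~\ref{thm:noise} and~\ref{thm:plan} apply to the logistic path. The best attainable power between two grid points of a simulation study is bracketed by its values at those points. Theorem~\ref{thm:cens} applies to the corresponding censored proportional odds model.

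For a Cox model with interaction, let both covariates be independent standard normal, with coefficient vectors $(0.6,0.4)$ and $(0.6,-0.7)$ in the two arms. The scores have covariance $0.08>0$, so Theorem~\ref{thm:cens} applies although one coefficient changes sign. Each attainable gain identifies exactly one mechanism, which can be found by bisection in $\lambda$ using \eqref{eq:cens}.

\section{Discussion}

For the logistic model with a common log-concave score, the belief that stronger covariates give more informative trials holds exactly. For general scores and bounded endpoints, a cautious monotone planning model gives an exact lower bound on the power of a suitable test. Under censoring, the belief depends on the distribution of the covariate as well as on its coefficient.

The results have limits. Theorem~\ref{thm:noise} concerns two arms and proportional scores. In Theorem~\ref{thm:plan}, exact optimality holds among tests valid under drift; a test valid only for i.i.d.\ patients might have more power. Its power guarantee also requires the planned marginal laws of the score and outcomes, although its type I error guarantee does not. Theorem~\ref{thm:cens} is a first-order result for covariate-independent censoring. Our conditions on the score density are sufficient, and we do not claim that they are necessary. Finally, none of the results asserts finite-sample monotonicity for a particular conventional estimator, such as logistic $g$-computation.

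\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24.

FDA (2023). \emph{Adjusting for Covariates in Randomized Clinical Trials for Drugs and Biological Products.}

Hammerschmied, J., Stock, C. and Schnuerch, M. (2026). Quantifying and calibrating precision gain from covariate adjustment in clinical trials with binary endpoints. arXiv:2611.30845.

Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. Preprint.

Koshevoy, G. and Mosler, K. (1998). Lift zonoids, random convex hulls and the variability of random vectors. \emph{Bernoulli} 4.

Larsson, M., Ramdas, A. and Ruf, J. (2025). E-variables for hypotheses generated by constraints. Preprint.

Li, X., Li, S. and Luedtke, A. (2023). Estimating the efficiency gain of covariate-adjusted analyses in future clinical trials using external data. \emph{J. R. Stat. Soc. B} 85.

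Lu, X. and Tsiatis, A. A. (2008). Improving the efficiency of the log-rank test using auxiliary covariates. \emph{Biometrika} 95.

M\"uller, A. and Scarsini, M. (2001). Stochastic comparison of random vectors with a common copula. \emph{Math. Oper. Res.} 26.

Robinson, L. D. and Jewell, N. P. (1991). Some surprising results about covariate adjustment in logistic regression models. \emph{Int. Stat. Rev.} 59.

Shafer, G. and Vovk, V. (2019). \emph{Game-Theoretic Foundations for Probability and Finance.} Wiley.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. \emph{Ann. Probab.} 8.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26.

Tsiatis, A. A., Davidian, M., Zhang, M. and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials. \emph{Stat. Med.} 27.

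van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality.} Springer.

Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16.

Wuethrich, L. and Hothorn, T. (2026). Joint estimation of marginal and heterogeneous treatment effects. arXiv:2605.23691.

Zhou, J., Liu, Q., Mo, M. and Xia, A. (2026). Improving power in randomized controlled trials with time-to-event endpoints: a risk-free approach. arXiv:2605.27711.
\par}

\appendix
\section*{Appendix}
\section{Properties of the Calibration Path}

Let $p_\lambda=F\{\alpha(\lambda)+\lambda\eta\}$ have a fixed mean in $(0,1)$.

\begin{lem}[Single Crossing]\label{lem:basic}
If $\lambda'<\lambda$, then $p_\lambda-p_{\lambda'}$ has the sign of $\eta-c$ for some $c$. Hence $\E\{(p_\lambda-p_{\lambda'})h(\eta)\}\ge0$ for bounded nondecreasing $h$, strictly if $h$ is strictly increasing and $\eta$ is nondegenerate. The weak inequality also holds when the score in $p_\lambda$ is a nondecreasing function of $\eta$.
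\end{lem}
\begin{proof}
The difference of the linear predictors is affine in the score with positive slope. The difference of the risks has mean zero. Subtract from $h$ a constant lying between its values on the two sides of the crossing. The integrand is then nonnegative, and in the strict case it is positive unless $\eta=c$.
\end{proof}

For fixed $\lambda>0$, put $x=\lambda\eta$. Our conditions on the density are invariant under this scaling. For $\alpha\in\R$, let $\rho_\alpha$ be the law of $x$ reweighted by $F'(x+\alpha)$ and normalized. Let $\bar x_\alpha$ be its mean, and set
\[
K_\alpha(c)=\E\{(x-\bar x_\alpha)F'(x+\alpha)\one_{\{x>c\}}\}.
\]
Then $K_\alpha\ge0$ and $K_\alpha(\pm\infty)=0$. Since $F'$ is bounded and $\eta$ is integrable, the mean constraint can be differentiated implicitly, as in HSS. At fixed $\eta$ this gives
\begin{equation}\label{eq:deriv}
\lambda\,\partial_\lambda p_\lambda=(x-\bar x_\alpha)F'(x+\alpha),\qquad\alpha=\alpha(\lambda).
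\end{equation}
Locally in $\lambda$, this is bounded by a multiple of $1+|\eta|$, which justifies the differentiations in $\lambda$ under expectations below.

\subsection{The Logistic Link}

\begin{lem}[Chord Inequality]\label{lem:chord}
Let $F=\expit$, and let $x$ have a log-concave density. For $-\infty\le c<c'\le\infty$, the function
\[
Q_{c,c'}(\alpha)=\frac{K_\alpha(c)-K_\alpha(c')}{F(c'+\alpha)-F(c+\alpha)}
\]
is nondecreasing.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a maximization.} Convolution with a narrow normal density preserves log-concavity and approximates the density in $L^1$. The functions $F'(x+\alpha)$ and $xF'(x+\alpha)$ are bounded, so $Q$ converges pointwise under this approximation. We may therefore assume that the density is $e^{-U}$ with $U$ smooth, finite and convex.

Fix $\alpha$ and drop it from the notation. Put $p=F(x+\alpha)$, $l=F(c+\alpha)$ and $r=F(c'+\alpha)$. We have
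\[
\partial_\alpha F'=(1-2p)F',\qquad
\partial_\alpha\bar x=-2\Cov_\rho(x,p),\qquad
\partial_\alpha\log(r-l)=1-l-r.
\]
Thus $Q'(\alpha)$ is a positive multiple of $\Cov_\rho(x,p)-J(l,r)$, where
\[
J(l,r)=\E_\rho\Big\{\Big(p-\frac{l+r}2\Big)(x-\bar x)\,\Big|\,l<p<r\Big\}.
\]
Since $J(0,1)=\Cov_\rho(x,p)>0$, it suffices to show that $J$ is maximal at $(0,1)$.

Under $\rho$, the density of $p$ is $g(p)\propto e^{-U(x)}$. Put $k(p)=\int_p^1(x-\bar x)g$. This function is positive on $(0,1)$ and zero at the endpoints. Let $b$ be the slope of its chord over $[l,r]$, and let $H$ be $k$ minus that chord. Integration by parts gives $J=T/P$, where
\[
T=\int_l^rH\,dp=\int_l^rk\,dp-\frac{r-l}2\{k(l)+k(r)\},\qquad P=\int_l^rg\,dp.
\]
Moreover $H'=gS$, where $S=\bar x-x-b/g$. Writing $S_l,S_r$ for the endpoint values of $S$, we obtain
\begin{equation}\label{eq:partials}
\partial_lT=-\tfrac12(r-l)g(l)S_l,\quad \partial_rT=-\tfrac12(r-l)g(r)S_r,\quad
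\partial_lP=-g(l),\quad\partial_rP=g(r).
\end{equation}

\emph{Step 2: the boundary.} We have $|J|\le\frac12(r-l)\E_\rho(|x-\bar x|\mid l<p<r)$. This tends to zero when the interval shrinks to an interior point. Near $0$, the density $g$ increases and $|x-\bar x|$ decreases. Chebyshev's association inequality then gives $|J|\le\frac12\int_l^r|x-\bar x|\,dp$, which also tends to zero. The same holds near $1$. Hence $J$ attains a positive maximum on $\{0\le l<r\le1\}$.

A log-concave density has exponentially decaying tails, so $g(l)$ and $k'(l)=(\bar x-x)g(l)$ tend to zero as $l\to0$. For fixed $0<r<1$, \eqref{eq:partials} therefore gives $\partial_lJ\to k(r)/(2P)>0$. So $(0,r)$ is not a maximizer. By symmetry, neither is $(l,1)$ with $l>0$.

\emph{Step 3: the interior.} Suppose that a maximizer has $0<l<r<1$, and let $c<c'$ be its endpoints on the $x$ scale. The first-order conditions and \eqref{eq:partials} give
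\begin{equation}\label{eq:foc}
S_l=-S_r=s>0,\qquad T=\tfrac12(r-l)\,sP,
\end{equation}
with $s=2J/(r-l)$. Reflecting $p$ to $1-p$ if necessary, assume $b\ge0$. Since $1/g\propto e^{U(x)}$ is convex in $x$, the function $S$ is concave in $x$. It has a single zero $x_0\in(c,c')$. Because $H$ vanishes at both endpoints,
\[
\max H=\int_c^{x_0}S\,d\rho=\int_{x_0}^{c'}(-S)\,d\rho.
\]
Put $t=c'-x_0$. By concavity, $S$ lies below the line $s(x_0-x)/t$ on $[c,x_0]$ and above it on $[x_0,c']$. Let $\xi=c'-x$, with $x$ drawn from $\rho$ conditioned on $(c,c')$. Then
\[
\max H\le\frac{sP}{t}\min\{\E(\xi-t)_+,\ \E(t-\xi)_+\}.
\]
The variable $\xi$ is nonnegative with a log-concave density. That density exceeds the exponential density with the same mean $v$ exactly on an interval. Hence every convex function has at most as large an expectation under $\xi$ as under this exponential law. If $v\le t$, this gives $\E(\xi-t)_+\le ve^{-t/v}\le t/e$. If $v\ge t$, it bounds $\E(t-\xi)_+$ by its value for an exponential variable of mean $t$, which is again $t/e$.

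Therefore $T\le(r-l)\max H\le(r-l)sP/e$. This contradicts \eqref{eq:foc}, because $e>2$. The maximum is at $(0,1)$.
\end{proof}

\subsection{The Cox Link}

\begin{lem}[Survivor Inequality]\label{lem:surv}
Under the link and density conditions of Theorem~\ref{thm:cens}(ii) or (iii), the ratio $K_\alpha(c)/\{1-F(c+\alpha)\}$ is nondecreasing in $\alpha$ for every $c\in\R$.
\end{lem}

\begin{proof}
Case (ii) is Lemma~\ref{lem:chord} with $c'=\infty$. In case (iii), let $e^{-U}$ be the density of $x$, and put $\Lambda(x)=e^{x+\alpha}$ and $V=U-x+\Lambda$. Then $\rho$ has density proportional to $e^{-V}$. Define
\[
N(c)=\int_c^\infty(x-\bar x)e^{-V}dx,\qquad \zeta=Ne^{V}>0,\qquad
\theta=-\partial_\alpha\bar x=\Cov_\rho(x,\Lambda)>0.
\]
The ratio in the lemma equals $e^{c-U(c)}e^\alpha\zeta(c)$, so we need $\zeta+\partial_\alpha\zeta\ge0$. Integration by parts gives
\[
\partial_\alpha N(c)=\int_c^\infty\{\theta-(x-\bar x)\Lambda\}e^{-V}dx
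=-\Lambda(c)N(c)+\int_c^\infty(\theta-\Lambda\zeta)e^{-V}dx.
\]
With $\xi=x-\bar x+\theta$ and $R=\Lambda\zeta-\xi$, it follows that
\begin{equation}\label{eq:tail}
e^{-V(c)}(\zeta+\partial_\alpha\zeta)(c)=-\int_c^\infty Re^{-V}dx.
\end{equation}
The integral over all of $\R$ is zero, since integration by parts gives $\E_\rho(\Lambda\zeta)=\theta$. It thus suffices to show that $R$ is nonnegative up to some point and nonpositive after it.

Clearly $R>0$ where $\xi\le0$. Moreover $Re^{-U-\Lambda}=e^\alpha N-\xi e^{-U-\Lambda}$ tends to zero at $+\infty$, and
\[
(Re^{-U-\Lambda})'=he^{-U-\Lambda},\qquad h=\xi U'+\theta\Lambda-1.
\]
Where $\xi>0$, we have $h''=2U''+\xi U'''+\theta\Lambda>0$, so $\{h<0\}$ is an interval there. On $\{\xi\ge0\}$, the function $Re^{-U-\Lambda}$ therefore starts positive, increases, decreases, and finally increases to zero; the first or last phase may be absent. It is nonpositive during the last phase. This gives the required sign pattern, and \eqref{eq:tail} is nonnegative.
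\end{proof}

\section{Prognostic Strength as Measurement Accuracy}

For bounded random vectors, write $V'\preceq V$ if $\E\Psi(V')\le\E\Psi(V)$ for every finite convex $\Psi$. By Strassen (1965), this holds if and only if there is a coupling with $\E(V\mid V')=V'$. Testing only positive parts of affine functions gives the lift zonoid order (Koshevoy and Mosler, 1998), which is weaker in general. In the following situation the two orders agree.

\begin{lem}[Chords Suffice]\label{lem:plane}
Let $V$ be supported on the graph $\Gamma$ of a smooth, strictly concave function on $[0,1]$, and let $V'$ be a bounded planar random vector. If $\E\ell(V')_+\le\E\ell(V)_+$ for every affine $\ell$, then $V'\preceq V$.
\end{lem}

\begin{proof}
First suppose instead that $V$ is supported on the vertices of a convex polygon $\Pi$. The hypothesis implies $V'\in\Pi$ almost surely and $\E V'=\E V$. Given a convex $\Psi$, let $\widehat\Psi$ be the largest convex function on $\Pi$ that agrees with $\Psi$ at the vertices. It dominates $\Psi$ and is piecewise affine on a triangulation of $\Pi$ by diagonals.

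Each diagonal cuts $\Pi$ in two, so the adjacency graph of the triangles is a tree. Moving away from a fixed triangle across a diagonal adds an affine function $\ell_j$ that vanishes on that diagonal. By convexity, $\ell_j$ is nonnegative on the far side. Consequently $\widehat\Psi$ is an affine function plus $\sum_j(\ell_j)_+$, and
\[
\E\Psi(V')\le\E\widehat\Psi(V')\le\E\widehat\Psi(V)=\E\Psi(V).
\]

For $V$ on $\Gamma$, take the polygon bounded by the chord joining the ends of $\Gamma$ and by the tangents at a fine grid that includes the ends. Each point of $\Gamma$ is a convex combination of vertices within distance $\varepsilon$ of it. So there is $V_\varepsilon$ on the vertices with $\E(V_\varepsilon\mid V)=V$ and $\|V_\varepsilon-V\|\le\varepsilon$. By Jensen's inequality, the hypothesis holds for $V_\varepsilon$, whence $V'\preceq V_\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

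\subsection{Proof of Theorem 1 (Measurement-Error Representation)}

Put $V_\lambda=(p_{0,\lambda}(X),p_{1,\lambda}(X))$. Property \eqref{eq:noisy} is equivalent to $V_{\lambda'}\preceq V_\lambda$. Necessity is Jensen's inequality. For sufficiency, draw $V'$ given $V_\lambda$ from Strassen's coupling, and then draw $X'$ from the conditional law of $X$ given $V_{\lambda'}=V'$.

\paragraph{Sufficiency.} For one arm, the order follows from Lemma~\ref{lem:basic} and the inequality
\[
\Psi(p_\lambda)-\Psi(p_{\lambda'})\ge\Psi'_+(p_{\lambda'})(p_\lambda-p_{\lambda'}).
\]
This settles $\kappa=0$, and also $\kappa=1$ with $\mu_0=\mu_1$. Recoding $Y^1$ as $1-Y^1$ changes the sign of $\kappa$. By symmetry, it remains to treat $\kappa=1$ with $\mu_1>\mu_0$.

In this case $\alpha_1>\alpha_0$. The pair $V_\lambda$ lies on the strictly concave arc from $(0,0)$ to $(1,1)$ with odds ratio $e^{\alpha_1-\alpha_0}$. Write $v(x)=(F(x+\alpha_0),F(x+\alpha_1))$ for its points.

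Let $\ell$ be a nonconstant affine function with gradient $(u_0,u_1)$. A line meets the arc at most twice, so $\P\{\ell(V_\lambda)=0\}=0$ for $\lambda>0$. By \eqref{eq:deriv},
\[
D:=\lambda\frac{d}{d\lambda}\E\ell(V_\lambda)_+
=\sum_au_a\,\E\big\{(x-\bar x_{\alpha_a})F'(x+\alpha_a)\one_{\{\ell(v(x))>0\}}\big\}.
\]
Since $\E\ell(V_\lambda)$ is constant, replacing $\ell$ by $-\ell$ leaves $D$ unchanged. If $\ell\circ v$ does not change sign, then $D=0$.

For $-\infty\le c<c'\le\infty$, define
\[
\ell_{c,c'}(y_0,y_1)=\frac{y_1-v_1(c)}{v_1(c')-v_1(c)}-\frac{y_0-v_0(c)}{v_0(c')-v_0(c)}.
\]
Along the arc, this function is positive exactly on $(c,c')$. For it,
\[
D=Q_{c,c'}(\alpha_1)-Q_{c,c'}(\alpha_0)\ge0
\]
by Lemma~\ref{lem:chord}. Every $\ell$ with two sign changes is a multiple of such a function.

If there is one sign change, at $c$, we may assume that $\ell\circ v$ is positive for $x>c$. Then $\ell(0,0)\le0\le\ell(1,1)$. Comparing values at $(0,0)$, $v(c)$ and $(1,1)$ shows that $\ell$ is a nonnegative combination of $\ell_{c,\infty}$ and $-\ell_{-\infty,c}$. All three functions are positive on the same part of the arc, so $D$ is the same combination of two nonnegative numbers.

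Thus $\E\ell(V_\lambda)_+$ is nondecreasing on $(0,\infty)$, and by continuity on $[0,\infty)$. Lemma~\ref{lem:plane} gives $V_{\lambda'}\preceq V_\lambda$.

\paragraph{Necessity.} After recoding, suppose $\kappa>0$ and $\kappa\ne1$, and take $\mu_0=\mu_1$. Then $\E(p_{1,\lambda}-p_{0,\lambda})^2>0$ for $\lambda>0$. As $\lambda\to\infty$, both risks converge almost surely to the indicator that $\eta_0$ exceeds its $(1-\mu_0)$-quantile (HSS, Proposition 3). The expectation therefore tends to zero, which contradicts convex ordering.\qed

\section{A Finite-Sample Guarantee for Planned Power}

\subsection{Proof of Theorem 2 (The Planning Model Is Least Favorable)}

\paragraph{Construction.} For $w,t\ge0$ and $g\in\R$, put
\[
W_{w,t,g}(a,y)=w+t(f_ay/\pi_a-\delta_0)-(a-\pi)g.
\]
Let $I(w,t)$ be the set of $g$ for which this is nonnegative for all $(a,y)$. The binding cases are $(1,0)$ and $(0,1)$. Hence $I(w,t)$ is a compact interval, nonempty exactly when $t\le w/(\delta_0-f_0)$. Define $b_0(w)=\min(w,1)$ and
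\begin{equation}\label{eq:dp}
b_k(w)=\max_{0\le t\le w/(\delta_0-f_0)}\E^*\Big[\max_{g\in I(w,t)}\E^*\{b_{k-1}(W_{w,t,g}(A,Y))\mid\eta\}\Big].
\end{equation}
By induction, $b_k$ is nondecreasing and concave, since $W$ is linear in $(w,t,g)$ and the constraints are convex. Feasible values of $W$ are at most a constant times $w$, so $b_k$ is also continuous at zero. The maxima are therefore attained. Choose the largest maximizer in each; these choices are measurable.

Start at $w=\gamma$. With $k$ patients remaining, use the maximizers $t$ and $g(\eta)$ in \eqref{eq:dp}, and replace $w$ by $W_{w,t,g(\eta)}(A,Y)$. After $n$ patients, reject with probability $\min(w,1)$. The conditional mean of each increment is $t(f_1\mu_1+f_0\mu_0-\delta_0)$, which is nonpositive under $H_0$. The test thus has level $\gamma$ under drift. Its power at $P^*$ is $\beta_n=b_n(\gamma)$.

\paragraph{Part (i).} We show by induction that every $k$-patient test of level $w$ under drift has power at most $b_k(w)$. The case $k=0$ is clear. Let $Z(x,a,y)\in[0,1]$ be the supremum rejection probability of the remaining test under drifting null mechanisms, given first observation $(x,a,y)$. For a patient type $\omega=(x,y^0,y^1)$, put
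\[
\bar Z(\omega)=\sum_a\pi_aZ(x,a,y^a),\qquad d(\omega)=f_1y^1+f_0y^0-\delta_0.
\]
Any finitely supported law for the first patient with $\E d\le0$ can be followed by nearly worst-case continuations. Hence $\E\bar Z\le w$ under every such law.

One-point laws show that $\bar Z\le w$ where $d\le0$. So $t=\inf_{d<0}(w-\bar Z)/|d|$ is nonnegative and finite. Two-point laws with $\E d=0$ show that $(\bar Z-w)/d\le t$ where $d>0$. Therefore $\bar Z\le w+td$ everywhere. Equivalently, for every $x$,
\[
\sum_a\pi_a\sup_y\{Z(x,a,y)-tf_ay/\pi_a\}\le w-t\delta_0.
\]
For each $x$, we can consequently choose $g$ so that $Z(x,a,y)\le W_{w,t,g}(a,y)$ for all $(a,y)$. Such a $g$ belongs to $I(w,t)$. By induction and the monotonicity of $b_{k-1}$, the power given $X_1=x$ is at most the inner maximum in \eqref{eq:dp}. Integration proves the claim.

\paragraph{Part (ii).} In each arm, the coefficients of $y$ and $g$ in $W$ have opposite signs, or the first is zero. As $b_{k-1}$ is concave, $(g,y)\mapsto b_{k-1}(W_{w,t,g}(a,y))$ is supermodular: its increments in $g$ are nondecreasing in $y$. Under $P^*$, the conditional expectations of these increments are nondecreasing in $\eta$. The largest maximizer $g(\eta)$ is therefore nondecreasing (Topkis, 1978).

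It follows that the pair $(g(\eta),Y^a)$ inherits the ordering \eqref{eq:conc}. Among bivariate laws with the same marginals, larger joint survival probabilities imply a larger expectation of every bounded continuous supermodular function (Tchen, 1980). Thus, for every $k$ and $w$,
\[
\E_P\,b_{k-1}(W_{w,t,g(\eta)}(A,Y))\ge b_k(w).
\]
Iterating from $k=n$ to $k=1$ proves (ii).

\paragraph{Part (iii).} By (i), it suffices to exhibit valid tests whose power approaches the stated value. Let
\[
\xi_i=f_{A_i}Y_i/\pi_{A_i}-\delta_0-(A_i-\pi)\{f_1\E^*(Y^1\mid\eta_i)/\pi_1-f_0\E^*(Y^0\mid\eta_i)/\pi_0\}.
\]
These variables are uniformly bounded, with mean $f_1\mu_1+f_0\mu_0-\delta_0$ and variance $\nu^\star_{\rm adj}$. Put $S_j=\sum_{i\le j}\xi_i/\sqrt{n\nu}$.

Let $N$ be standard normal. Choose a smooth nondecreasing $h:\R\to[\varepsilon,1]$ with bounded derivatives and $\E h(N)\le\gamma$. Set $u(r,s)=\E h(s+\sqrt{1-r}\,N)$ and
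\[
w_j=u(0,0)+\sum_{i\le j}u_s\big((i-1)/n,S_{i-1}\big)\,\xi_i/\sqrt{n\nu}.
\]
Since $u_r=-u_{ss}/2$, Taylor's formula gives
\[
u(j/n,S_j)-w_j=\frac1{2n}\sum_{i\le j}u_{ss}\big((i-1)/n,S_{i-1}\big)(\xi_i^2/\nu-1)+O(n^{-1/2}).
\]
By $\E^*\xi_i^2\to\nu$ and Doob's inequality, this tends to zero in probability, uniformly in $j$.

Stop updating if $w_j<\varepsilon/2$. The increments are $O(n^{-1/2})$ and $u_s\ge0$, so for large $n$ the stopped process is a nonnegative supermartingale under $H_0$. Rejecting with probability $\min(w_n,1)$ has level $\gamma$ under drift. Under the planning models the stop occurs with vanishing probability, because $u\ge\varepsilon$. The power tends to $\E h(N+\delta/\sqrt\nu)$ by the central limit theorem. Let $h$ approach $\one_{\{s>z_{1-\gamma}\}}$.\qed

\section{Precision Gain for Ordered and Censored Endpoints}\label{app:cens}

\subsection{The Precision-Gain Identity Under Censoring}

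Let $M_a(t)$ be the conditional expectation of $\phi_a(T^a)$ given $X$ and the event history through time $t$. The efficient influence function under independent censoring (van der Laan and Robins, 2003), written in terms of these martingales, is
\[
\sum_a\Big\{m_a(X)-\E m_a(X)+\frac{\one_{\{A=a\}}}{\pi_a}\int_{(0,\tau]}\one_{\{C\ge t\}}L_a(t-)\,dM_a(t)\Big\}.
\]
Without $X$, this is the influence function of the Kaplan--Meier plug-in estimator. Since $L_a(t-)=1+\int_{[0,t)}dL_a$, the stochastic integral in arm $a$ has variance
\[
\E\{\phi_a(T^a)-m_a(X)\}^2+\int_{[0,\tau)}\E\{\phi_a(T^a)-M_a(u)\}^2\,dL_a(u).
\]
Including $X$ reduces the integrand by $B_a(u)$, by the law of total variance. The other terms contribute a gain of $\sum_a\Var(m_a)/\pi_a-\Var(m_1+m_0)$, which is the first term of \eqref{eq:cens}.

\subsection{Proof of Theorem 3 (Monotonicity of Precision-Gain Potential)}

Continuity follows from dominated convergence.

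\paragraph{The first term.} Up to a common sign, $n_{1,\lambda}=m_1$ and $n_{0,\lambda}=-m_0$ are constants plus nonnegative mixtures of calibrated risk functions, with mixing measures free of $\lambda$. They are nondecreasing in their scores and have fixed means. For $\lambda'<\lambda$, Lemma~\ref{lem:basic} gives
\[
\E\{(n_{a,\lambda}-n_{a,\lambda'})h(\eta_a)\}\ge0
\]
for bounded nondecreasing $h$. Taking $h=n_{a,\lambda}+n_{a,\lambda'}$ shows that each variance is nondecreasing. It increases strictly in an arm where $\phi_a(T^a)$ is nondegenerate. Taking for $h$ the conditional expectation of the other arm's function gives
\[
\E(n_{1,\lambda}n_{0,\lambda})\ge\E(n_{1,\lambda'}n_{0,\lambda})\ge\E(n_{1,\lambda'}n_{0,\lambda'}).
\]
So the first term of \eqref{eq:cens} increases strictly, which proves (i).

\paragraph{The second term.} We show that each $B_a(u)$ is nondecreasing, and drop the arm index. If $\P(T>u)$ is $0$ or $1$, there is nothing more to prove. Otherwise let $s=1-F(x+\alpha)$ be the conditional probability of $T>u$.

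On this event, $\phi$ is, up to sign and an additive constant, a nonnegative mixture of indicators of upper half-lines in $T$. Hence $B(u)$ is a constant plus a nonnegative mixture of terms $\E(s_1s_2/s)$, where $s_j=1-F(x+\alpha^{(j)})$ has a fixed mean and $\alpha^{(j)}\ge\alpha$. Terms with an infinite intercept vanish.

For both links, $h_j=s_j/s$ is nonincreasing in $x$ and lies in $[0,1]$. For a smooth $h$ of bounded variation, \eqref{eq:deriv} and integration by parts give $\lambda\E(h\,\partial_\lambda s)=-\int K_\alpha\,dh$, and similarly for $s_j$. Therefore
\begin{align*}
\lambda\frac d{d\lambda}\E\frac{s_1s_2}{s}
&=\lambda\,\E(h_2\,\partial_\lambda s_1+h_1\,\partial_\lambda s_2-h_1h_2\,\partial_\lambda s)\\
&=-\int(K_{\alpha^{(1)}}-h_1K_\alpha)\,dh_2-\int(K_{\alpha^{(2)}}-h_2K_\alpha)\,dh_1.
\end{align*}
Both integrands are nonnegative by Lemma~\ref{lem:surv}. The derivative is thus nonnegative, which proves (ii) and (iii).\qed

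\subsection{Proof of Proposition 1 (Limits of Monotonicity)}

\paragraph{Part (i).} Use equal allocation and censor only at one time $u<t$, with odds $\omega$. Write $S_u,S_t$ for the marginal survival probabilities. By \eqref{eq:cens}, the relative gain for the survival difference at $t$ is
\[
\frac{B(0)+\omega B(u)}{S_t(1-S_t)+\omega S_t(1-S_t/S_u)}.
\]
Table~\ref{tab:example} uses this formula with $\omega=1$. As $\omega\to\infty$, it tends to the proportion $R_u^2$ of the variance of $\one_{\{T>t\}}$ that is explained among survivors at $u$.

Take hazard ratio $k$ and low-risk survival $1/4$ at $u$. Choose the low-risk prevalence $q$ so that $q/4=(1-q)4^{-k}$. The groups are then equally represented among survivors. Let their conditional survival probabilities from $u$ to $t$ be $k^{-1/k}$ and $1/k$. For large $k$, we have $R_u^2>1-\varepsilon/2$.

Now fix $q$ and the marginal survival curve, and let the hazard ratio tend to infinity. Since $S_u=q/2$, low-risk survival at $u$ is at most $1/2$. High-risk survival at $u$ therefore tends to zero, and so does $R_u^2$. Choose a finite hazard ratio with $R_u^2<\varepsilon/2$, and then a sufficiently large $\omega$.

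\paragraph{Part (ii).} Let $X$ be Bernoulli$(1/3)$, with $\eta_0=X$, $\eta_1=-X$, $\mu_0=1/6$ and $\mu_1=1/3$. The gain for the risk difference under equal allocation is $\Var(p_{0,\lambda}+p_{1,\lambda})$. The difference in this sum between $X=1$ and $X=0$ has derivative $5/36-8/36\ne0$ at $\lambda=0$, so the gain is positive for small $\lambda>0$. As $\lambda\to\infty$, the risks tend to $X/2$ and $(1-X)/2$, and the gain tends to zero. This contradicts convex ordering. Recoding $Y^1$ gives the case $\kappa=1$.

\paragraph{Part (iii).} As the multiplier of $\eta_1$ tends to infinity, $p_{1,\lambda}$ tends to $\one_{\{\eta_1>c\}}$ for each $\lambda>0$, where $c$ is the $(1-\mu_1)$-quantile. Substitute this limit in \eqref{eq:gain}. The derivative of the resulting function at $\lambda=0$ is
\[
2|f_0f_1|\,\mu_0(1-\mu_0)\Cov(\eta_0,\one_{\{\eta_1>c\}})<0.
\]
The limiting gain thus decreases strictly between two fixed positive values of $\lambda$. This strict inequality persists for all sufficiently large finite multipliers. Since $\mathcal G(0)=0$ and $\mathcal G\ge0$, the gain is nonmonotone.\qed

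\end{document}
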